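# Approximately Shortest Pick-and-Place Plans Are Uncomputable, Even Where Feasibility Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a point robot that translates rigid objects in three dimensions, one at a time, holding each by a single handle. Objects may not touch, but no minimum clearance is imposed. We construct one fixed domain, made of polyhedra and a single circular pillar, in which the existence of a plan from a given start is decidable in polynomial time, yet no algorithm can find a plan within any constant factor of the shortest. In this domain no computable admissible abstraction can certify near-optimality from every start, and no computable function bounds the size of the roadmap needed to contain a near-optimal plan. If each grasp has a fixed positive cost, approximation within some constant factor becomes computable, but estimating the optimal cost within an exponential factor is NEXP-hard. Uncomputability also holds for a fixed team of wheeled robots under an open semialgebraic constraint on their joint configuration.

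## 1 Introduction

Imagine a robot that must shift one piece of a tightly interlocked assembly. It can hold only one piece at a time, and each piece moves only a little before meeting a neighbor, so the robot has to circulate among the pieces. Whether the task is possible is a question of topology, because any simultaneous motion that avoids contact can be imitated by enough small moves. The cost of the task depends on the order and size of those moves.

Vega-Brown and Roy [2018] proposed *admissible abstractions* for finding cheap plans in problems that couple discrete choices with geometry. An abstraction assigns lower and upper bounds to sets of plans, and the search refines these sets until the bounds prove that some plan is nearly optimal. The guarantee is relative to a finite set of primitive operators, such as the edges of a roadmap, and it reaches the continuous problem only as the roadmap grows without bound. A natural goal is a planner that stops after finitely many steps with a plan known to be within a factor $w$ of the true optimum.

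The same paper identifies a difficulty. In continuous domains, a cycle of operators can have an arbitrarily small lower bound on its cost. Its acyclic search handles such cycles on a finite roadmap. We show that in the continuous problem they cannot be handled at all: a robot circulating among a fixed set of rigid objects can carry out an arbitrarily long computation while traveling an arbitrarily short distance.

Our main result (theorem 1) gives one domain and a family of start states, all of which admit plans. If a Turing machine encoded in the start state halts, the optimal cost is exponentially small. Otherwise it is exponentially large. Near-optimal planning is therefore undecidable in a domain where feasibility takes polynomial time. The obstruction applies to every computable abstraction, heuristic and sampling scheme.

This is a worst-case result. The number of objects is fixed but large, their shapes are nonconvex, and the cheap plans use very fine motions. It does not contradict any guarantee stated relative to a fixed finite roadmap.

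## 2 Problem Formulation

A *domain* consists of a room, which is a bounded open box in $\mathbb R^3$, a compact set of fixed obstacles, $k$ compact objects, and a goal. Each object has one marked boundary point, its *handle*. Objects translate without rotating and stay where they are left, so an *arrangement* is a list of handle positions $q_1,\dots,q_k$.

An arrangement is *free* if the objects lie in the room and are disjoint from each other and from the obstacles. The free arrangements form an open set. The goal is also an open set of arrangements. All these sets are semialgebraic with rational coefficients.

The robot is a point in the room. In a *transit* it moves alone. In a *transfer* it sits at a handle and carries that object. We ignore collisions of the robot itself, although theorem 1 holds without this simplification.

A *plan* is a finite sequence of rectifiable transits and transfers that leads through free arrangements from a start state $s_0$ to the goal. Its cost is

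$$\mathcal C[p]=(\text{length of the robot's path})+\kappa\cdot(\text{number of transfers}),$$

where $\kappa\ge0$ is a fixed rational. The case $\kappa=0$ is path length. We write $c^*(s_0)$ for the infimum of the costs of plans.

A plan is *$w$-optimal* if it costs at most $wc^*(s_0)$. A *$w$-estimate* is a number in $[c^*(s_0),wc^*(s_0)]$. The input to an algorithm is a rational start state, of $n$ bits. Plans are output as polygonal paths with rational vertices. By openness, such plans approach the infimum.

**Proposition 1.** *A plan exists if and only if the connected component of the start arrangement in the free set meets the goal. For each fixed domain, this can be decided in time polynomial in $n$.*

All proofs are in appendix A. When a plan exists, enumeration finds one, so satisficing planning is solvable in every domain.

## 3 Register Semantics

We first represent a computation by vectors that shrink geometrically as it proceeds. Fix a nondeterministic one-tape Turing machine $M$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $M$, and $\|\cdot\|$ is the maximum norm.

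We store a configuration of $M$ on four stacks. Stacks 1 and 2 hold the two halves of the tape, each above a permanent bottom marker. Stack 3 holds the control state. A step applies one of finitely many *rules*. Rule $j$ requires top symbols $a_1,a_2,a_3$ on these stacks and replaces them by words $W_1,W_2,W_3$ of length at most three. It also pushes its own name $j$ onto stack 4, which initially holds only a marker. No stack is ever empty. A configuration is *accepting* if the top of stack 3 is the accepting state.

Identify the symbols and rule names with distinct positive multiples of 4, and let the integer $\beta$ exceed all of them by at least 4. A word $b_1\cdots b_d$, read from the top, has value $\operatorname{val}(b_1\cdots b_d)=\sum_l b_l\beta^{-l}$.

Fix an input word $\omega$ and an integer $N\ge|\omega|+N_0$, where $N_0$ is a large constant. Put

$$z=\beta^{-N},\qquad z_t=\beta^{-2t}z.$$

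Let $m$ be a configuration reached in $t$ steps from the initial configuration $m_0$. Stack 4 determines $t$. If the stacks have heights $d_i$ and values $\operatorname{val}_i$, the *code* of $m$ is

$$X(m)=z_t\,(1,\operatorname{val}_1,\dots,\operatorname{val}_4)\in\mathbb R^5,$$

with coordinates numbered $0,\dots,4$. These coordinates lie in $[z_t/\beta,z_t]$. Also $\beta^{d_i}\le1/z_t$, because $d_i\le|\omega|+1+2t$.

Rule $j$ acts on codes by a linear map $T_j$:

$$\begin{aligned}
(T_jX)_0&=\beta^{-2}X_0,\\
(T_jX)_i&=\beta^{-2}\big(\operatorname{val}(W_i)X_0+\beta^{-|W_i|}(\beta X_i-a_iX_0)\big),\quad i=1,2,3,\\
(T_jX)_4&=\beta^{-3}(jX_0+X_4).
\end{aligned}$$

A vector $X$ *shows* the symbol $a$ on stack $i$ if

$$(a-2)X_0<\beta X_i<(a+2)X_0.$$

It *enables* rule $j$ if it shows $a_1,a_2,a_3$ on the first three stacks and $T_jX$ shows $j$ on stack 4. These are strict homogeneous linear conditions.

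An open free space cannot force a vector to be an exact code, so we need to measure corruption. For $X_0>0$, define

$$\operatorname{err}(X,m)=\max\Big\{\Big|\ln\frac{X_0}{z_t}\Big|,\ \max_{1\le i\le4}\beta^{d_i}\Big|\frac{X_i}{X_0}-\operatorname{val}_i\Big|\Big\},$$

$$E(X)=\min\Big\{1,\ \inf_{m\text{ reachable}}\operatorname{err}(X,m)\Big\}.$$

In particular, $E(X)<1$ implies $X_0<3z$. The weights $\beta^{d_i}$ are chosen so that computing, forward or backward, does not change $E$.

**Proposition 2.** *Let $X_0>0$.*

1. *If $\operatorname{err}(X,m)<1$ and $X$ shows $a$ on stack $i$, then $a$ is the top symbol of stack $i$ in $m$.*
2. *If $X$ enables $j$, then $E(T_jX)=E(X)$.*
3. *If $\|X'-X\|\le X_0/2$, then $E(X')\le E(X)+17\|X'-X\|/X_0^2$.*

## 4 Interlocking Domains

We now build domains in which applying a rule is cheap and increasing $E$ is expensive. We describe the mechanism by inequalities and then give two realizations.

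### 4.1 A System of Locks

The mechanism has three *registers* $A,B,C\in\mathbb R^5$, a *scale* $v$, and two *tolerances* $\sigma,\sigma'$. A *lock* is a condition that ties two registers together.

| Lock | Registers | Condition |
|---|---|---|
| $AB$ | $A,B$ | $\lVert A-B\rVert<\sigma$ |
| $BC$ | $B,C$ | $\lVert B-C\rVert<\sigma$ |
| $j$, for each rule | $C,A$ | $\lVert A-T_jC\rVert<\sigma$, and $C$ enables $j$ |
| acc | $A,B$ | $\lVert A-B\rVert<\sigma$, and $A$ shows the accepting state on stack 3 |

Each lock is a finite conjunction of inequalities $\ell>0$, with $\ell$ a nonzero rational linear form. Let $\mu$ be the number of locks, and give each lock $L$ a real *selector* $u_L$. Write $x$ for the vector of all these variables.

Let $\varphi(\xi)=1-\sqrt{1-\xi^2}$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is continuous and nondecreasing, is at most $\xi^2$ everywhere, and is at least $\xi^2/2$ on $[0,1]$. Define an open set $F$ by the following constraints.

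- **(F1)** Every register coordinate lies in $(v,Kv)$, where $K=4\beta^3$.
- **(F2)** $\sigma'<\varphi(v)$ and $\sigma<\varphi(\sigma')$.
- **(F3)** $\sum_Lu_L>0$.
- **(F4)** For each lock $L$ and each of its inequalities $\ell>0$, either $u_L<0$ or $\ell>0$.

The set $F$ depends only on $M$. At every point of $F$ some lock holds, $v>0$, and $0<\sigma<v^4$. The goal is $u_{\rm acc}>0$.

Each constraint can be written as

$$\psi(\ell(x),\ell'(x))>0,\qquad \psi(\xi,\eta)=\max(\xi,\eta)\ \text{ or }\ \psi(\xi,\eta)=\varphi(\xi)+\eta,\tag{1}$$

with linear forms $\ell,\ell'$, possibly equal. A *move* changes one variable monotonically. It is *safe* if every constraint (1) holds when $\ell$ and $\ell'$ are replaced by their minima over the move. A safe move stays in $F$.

The *rest state* $x(m)$ of a configuration $m$ at time $t$ has

$$A=B=C=X(m),\qquad v=\frac{z_t}{2\beta^3},\qquad\sigma'=\frac{v^2}3,\qquad\sigma=\frac{\sigma'^2}3,$$

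with $u_{AB}=\mu z_t$ and all other selectors equal to $-z_t$.

**Proposition 3.** *Starting from $x(m)$, and keeping every variable of size $O(z_t)$, one can reach:*

1. *$x(m')$ in $O(1)$ safe moves, for any successor $m'$ of $m$;*
2. *the goal in one safe move, if $m$ is accepting;*
3. *the goal in $O(z_t^{-3})$ safe moves, whether or not $m$ is accepting.*

The third route cheats, using the tolerance to walk two locked registers to a false value. We cannot forbid this, but we can charge for it.

Call a continuous path $x:[0,D]\to F$ *sequential* if the following holds for every $\tau$, with $v=v(\tau)$. Throughout the *window* $[\tau,\tau+v/20]\cap[0,D]$, the scale stays in $[0.9v,1.1v]$, and at least two registers stay within $v^4$ of their values at time $\tau$. Informally, switching work from one register to another takes time proportional to the scale.

**Proposition 4.** *There is a constant $\Gamma_0$ with the following property. If a sequential path from $x(m_0)$ to the goal has duration $D<1/(\Gamma_0z)$, then its final register $A$ satisfies $\operatorname{err}(A,m)<1$ for some reachable accepting configuration $m$.*

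The reason is that a window lasts $v/20$ and adds only $O(v^2)$ to $E$. As the scale shrinks, an honest step becomes cheaper and cheating becomes more expensive.

### 4.2 A Domain for Manipulation

Collisions involve only two bodies at a time, so we must reduce (1) to pairwise conditions. Write a handle position as $(\xi,\eta,h)$, with horizontal part $p=(\xi,\eta)$. Its *reading* is $\xi+\eta=\langle\mathbf 1,p\rangle$, where $\mathbf 1=(1,1)$.

Each variable gets an object, called its *slider*. The slider's reading is the variable times a fixed factor. The factor is $-1$ for the coordinates of $B$, $2K$ for those of $C$, and $1$ otherwise. By (F1), these factors keep the handles of different registers apart.

Each constraint (1) gets a *gate* object, whose horizontal position must satisfy $\psi(\xi,\eta)>0$. We bound its coordinate $\xi$ by $\ell(x)$ using a chain of objects. Write $\ell=\sum_{j=1}^l\lambda_jy_j$, where the $y_j$ are readings of distinct sliders and $\lambda_j\neq0$. Set $\nu_l=(1,0)$ and $\nu_{j-1}=\nu_j-\lambda_j\mathbf 1$. Add objects with horizontal positions $Q_1,\dots,Q_l$, and put

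$$e_j=\langle\nu_{j-1},Q_j\rangle,\qquad f_j=\lambda_j\langle\mathbf 1,Q_j\rangle.$$

Since $\nu_{j-1}$ is not a multiple of $\mathbf 1$, the pair $(e_j,f_j)$ is a coordinate system for $Q_j$. We require

$$f_j<\lambda_jy_j,\qquad e_1<0,\qquad e_{j+1}<e_j+f_j\ \ (j<l),\qquad \xi<e_l+f_l.\tag{2}$$

A second chain, with final vector $(0,1)$, treats $\eta$ and $\ell'$ in the same way. Because $e_j+f_j=\langle\nu_j,Q_j\rangle$, every condition we have imposed has one of three forms:

- **(H)** $\langle\nu,p_i-p_j\rangle>0$ or $\langle\nu,p_i\rangle>0$, with $\nu\ne0$ rational;
- **(W)** $\max(\xi_i,\eta_i)>0$;
- **(R)** $\varphi(\xi_i)+\eta_i>0$.

Let $\pi$ list the coordinates $e_j,f_j,\xi,\eta$ of all the chains and gates. We say that $\pi$ *supports* $x$ if all these conditions hold.

**Proposition 5.** *If $\pi$ supports $x$, then $x\in F$. Suppose also that the move from $x$ to $x'$ is safe. Then some $\pi'$ of norm $O(\|x\|+\|x'\|)$ supports the whole move. One can pass from $\pi$ to $\pi'$ by $O(1)$ straight translations of single objects, supporting $x$ throughout and keeping each coordinate between its two end values.*

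Conditions (H), (W) and (R) describe contact with a flat face, a corner and a round pillar.

**Proposition 6.** *Given finitely many conditions (H), (W), (R) on $k$ objects, there are a number $\rho>0$, connected rational polyhedra serving as the objects, and obstacles consisting of rational polyhedra and one circular cylinder, with the following properties.*

1. *Every free arrangement with all $\|q_i\|\le\rho$ satisfies the conditions and has all $\|q_i\|<\rho$.*
2. *An arrangement with all $\|q_i\|<\rho$ is free if it satisfies the conditions and*

$$h_j-h_i>(2k+1)|\xi_j-\xi_i|\quad\text{for all }i<j.\tag{3}$$

Let $\mathcal D_M$ be the domain obtained from the sliders, chains and gates. Its goal is that the slider of $u_{\rm acc}$ have a positive reading. The task is thus to move one handle across one plane.

### 4.3 A Domain for Wheeled Robots

Differential constraints can also make a path sequential. Take one planar robot for each variable of $x$, and one more for a new variable $g$. Robot $i$ obeys

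$$\dot\xi_i=a_i\cos\theta_i,\qquad\dot\eta_i=a_i\sin\theta_i,\qquad\dot\theta_i=b_i,$$

with real controls $a_i,b_i$, and stores its variable in $\eta_i$. The cost is $\int\sum_i(|a_i|+|b_i|)$.

A joint configuration is free if $x\in F$, every robot has $|\xi_i|,|\eta_i|<1$ and $\cos\theta_i>0$, and one further condition holds. Number the registers $l=0,1,2$. Each robot of register $l$ must satisfy

$$|\sin\theta_i|<\sigma\quad\text{or}\quad 2lv<g<(2l+1)v.\tag{4}$$

This free set is bounded, open and semialgebraic in the positions, sines and cosines. With the goal $u_{\rm acc}>0$, it defines a problem $\mathcal W_M$. Here the constraint is imposed directly on the joint configuration, and we do not claim that it comes from workspace obstacles.

## 5 Results

**Theorem 1.** *For every $M$ there are constants $\Gamma$ and $N_0$ with the following property. Given $\omega$ and $N\ge|\omega|+N_0$, one can compute, in time polynomial in $N$, a rational start state $s_0$ of $\mathcal D_M$ with $O(N)$ bits. With $z=\beta^{-N}$, and for every $\kappa\geq0$:*

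1. *A plan exists, with at most $\Gamma z^{-3}$ transfers.*
2. *If $M$ accepts $\omega$ in $t$ steps, then $c^*(s_0)\le\Gamma\,(z+\kappa(t+1))$.*
3. *If some plan has length less than $1/(\Gamma z)$ and uses $H$ transfers, then $M$ accepts $\omega$ within $\Gamma(H+1)$ steps. In particular, $c^*(s_0)\ge1/(\Gamma z)$ if $M$ does not accept $\omega$.*

*These statements also hold if the robot must avoid the obstacles and may touch the objects only at their handles.*

From now on, $M$ is a universal nondeterministic machine with polynomial slowdown. Then $\mathcal D=\mathcal D_M$ is a single domain, and only the start state varies. By proposition 1, feasibility in $\mathcal D$ is decidable in polynomial time. The next three corollaries concern $\mathcal D$ with path length as the cost, that is, $\kappa=0$.

**Corollary 1.** *For no constant $w$ is there an algorithm that, from every feasible rational start, returns a plan of cost at most $wc^*(s_0)+w$, or one that returns a $w$-estimate. The same holds for $w=2^{\gamma n}$, for some constant $\gamma>0$.*

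Call an algorithm a *certifier* if, given $s_0$, it prints a finite or infinite list of rationals, each at most $c^*(s_0)$. Any computable admissible heuristic is a certifier. So is a search that reports the lower bounds it derives from an abstraction, provided the abstraction is admissible for all continuous plans and has computable refinements and bounds. So is an enumeration of the lower bounds provable in any sound, recursively axiomatized theory.

**Corollary 2.** *For every certifier and every integer $W\ge1$, there is a feasible rational start with $c^*(s_0)\ge W$ at which the certifier never prints a number greater than $1/W$.*

Upper bounds do converge to $c^*(s_0)$ if one enumerates plans, but the convergence can be extremely slow. A *roadmap* is a finite graph whose vertices are states and whose edges are transits or transfers.

**Corollary 3.** *For every $w>1$ and every computable function $f$, there is a feasible rational start of $n$ bits from which every $w$-optimal plan has more than $f(n)$ transfers. Every roadmap containing such a plan has more than $f(n)$ vertices, however it is chosen.*

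Charging for each grasp removes the cycles of vanishing cost. This restores computability, but the problem remains provably intractable.

**Theorem 2.** *Fix a rational $\kappa>0$.*

1. *For every domain there are a constant $w$ and an algorithm that returns a $w$-optimal plan from every feasible rational start.*
2. *There is $\gamma>0$ such that computing $2^{\gamma n}$-estimates from feasible rational starts of $\mathcal D$ is NEXP-hard. No deterministic algorithm computes them in time $2^{o(n)}$.*

The time bound rests on no complexity assumption. Finally, uncomputability does not depend on grasping.

**Theorem 3.** *In the fixed problem $\mathcal W_M$, feasibility from a rational start is decidable in polynomial time. For no constant $w$ can an algorithm compute a $w$-estimate from every feasible rational start.*

## 6 Related Work

Feasible motion planning is PSPACE-hard [Reif, 1979] and lies in PSPACE [Canny, 1988]. Decidability of manipulation planning has been studied since Wilfong [1991]. Vendittelli et al. [2018] treat many objects by using controllability to imitate continuous motions with transits and transfers, and proposition 1 is an elementary case of that idea. They name the convergence rate of probabilistic planners for multiple objects as a question for further work. Corollary 3 shows that, in our model, no computable rate in terms of input size exists for convergence in cost.

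The closest result is that of Vega-Brown and Roy [2020]. They place semialgebraic task and motion planning in PSPACE under an accessibility condition, and they prove that feasibility is undecidable for arbitrary semialgebraic constraints. In our domain the only constraints on arrangements are collisions between rigid bodies, and feasibility is easy. The undecidability comes entirely from the cost. Earlier hardness results for cost include the NP-hardness of optimal tabletop rearrangement [Han et al., 2017] and of exact shortest paths among polyhedra [Canny and Reif, 1987]. The latter paper also proves NEXP-hardness for compliant motion under uncertainty.

On the positive side, approximation schemes exist for a point among polyhedra [Papadimitriou, 1985] and for two square robots [Agarwal et al., 2024]. Asymptotic optimality is known for motion planning [Karaman and Frazzoli, 2011], for piecewise-analytic constraints [Vega-Brown and Roy, 2016], and for multi-robot task and motion planning [Duong et al., 2026]. Our results are consistent with these limit theorems. Angelic search is due to Marthi et al. [2008], whose assumption of positive operator costs parallels the assumption $\kappa>0$ in theorem 2.

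Several ingredients of the construction are borrowed. Encoding stacks as real numbers acted on by affine maps goes back to Moore [1990], and the history stack is Bennett's [1973]. Asarin and Maler [1998] use geometric shrinking to fit unbounded computation into bounded time. Pieces that permit motion without transmitting it appear in Hearn and Demaine [2005]. Abrahamsen et al. [2020] encode real variables as small displacements of packed pieces and obtain nonlinear inequalities from curved boundaries. The new ingredients are the three-register lock system and the potential argument of proposition 4. Together they make errors expensive in a system where errors are always possible.

## 7 Conclusions

We have shown that easy feasibility does not make even a crude approximation of the optimal cost computable. A planner that always stops with a guarantee about the continuous optimum must therefore assume something that excludes our domain. A positive cost per grasp is one such assumption, although it leaves an exponential lower bound for a fixed number of objects. Our proof uses the curvature of the pillar, the third dimension, and the restriction to one handle per object. We do not know whether near-optimal planning is decidable for purely polyhedral scenes, for planar scenes, or for two objects.

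## A Proofs

The constant $N_0$ is chosen last, so $z$ may be assumed smaller than any given positive constant depending on $M$.

### Proof of proposition 1

A plan traces a path in the free set. Conversely, a path in this open set has positive distance from its complement. Cut the path into pieces of diameter less than that distance, in the maximum norm, and perform each piece one object at a time.

The components of a semialgebraic set defined over $\mathbb Q$ are finite in number and are semialgebraic over $\mathbb Q$ [Basu et al., 2006]. For a fixed domain, feasibility is therefore determined by the signs of finitely many fixed integer polynomials at $s_0$. ∎

### Proof of proposition 2

(1) If the top symbol is $a'$, then $\beta\operatorname{val}_i\in[a',a'+1)$. Since $d_i\ge1$, we have $|\beta X_i/X_0-\beta\operatorname{val}_i|<1$. Thus $|a-a'|<4$, so $a=a'$.

(2) Suppose rule $j$ leads from $m$ to $m'$, and compare the pairs $(X,m)$ and $(T_jX,m')$. The ratio $X_0/z_t$ is unchanged. For $i\le3$, the difference $X_i/X_0-\operatorname{val}_i$ is multiplied by $\beta^{1-|W_i|}$, while $d_i$ increases by $|W_i|-1$. For $i=4$, the difference is divided by $\beta$, while $d_4$ increases by one. Hence

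$$\operatorname{err}(T_jX,m')=\operatorname{err}(X,m).\tag{5}$$

Now let $X$ enable $j$. If $\operatorname{err}(X,m)<1$, then part 1 shows that rule $j$ applies to $m$. So (5) gives $E(T_jX)\le E(X)$. If $\operatorname{err}(T_jX,m')<1$, then part 1 shows that $j$ is on top of stack 4 in $m'$. So $m'$ came from a reachable configuration by rule $j$, and (5) gives the reverse inequality.

(3) The claim is trivial if $E(X)=1$. Otherwise take any $m$ with $\operatorname{err}(X,m)<1$, and put $\Delta=\|X'-X\|$. Then $X_0\le1$, $|X_i/X_0|\le2$, and $\beta^{d_i}\le1/z_t\le \mathrm e/X_0$. Since $X_0'\ge X_0/2$,

$$\Big|\frac{X_i'}{X_0'}-\frac{X_i}{X_0}\Big|\le\frac{6\Delta}{X_0},\qquad\Big|\ln\frac{X_0'}{X_0}\Big|\le\frac{2\Delta}{X_0}.$$

So $\operatorname{err}(X',m)\le\operatorname{err}(X,m)+6\mathrm e\Delta/X_0^2$. Take the infimum over $m$, and note that $6\mathrm e<17$. ∎

### Proof of proposition 3

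A move is safe for a constraint with $\psi=\max$ if one of its two forms is positive at both ends. It is safe for a constraint in (F2) if both ends satisfy that constraint, because its two forms involve different variables.

Call a lock *active* if its selector is $\mu z_t$ and all the others are $-z_t$. If $L$ is active and both $L$ and $L'$ hold, we can *switch* to $L'$ by raising $u_{L'}$ to $\mu z_t$ and then lowering $u_L$ to $-z_t$. Both moves are safe. While $L$ is active, any move of the register outside $L$ is safe, provided its ends satisfy (F1).

(1) Let $j$ be the rule, so that $X(m')=T_jX(m)$. The coordinates of both codes lie in $[z_t/\beta^3,z_t]\subset(v,Kv)$. Proceed as follows, changing registers one coordinate at a time.

1. Switch from $AB$ to $BC$, and move $A$ to $X(m')$.
2. Switch to lock $j$, and move $B$ to $X(m')$.
3. Switch to $AB$, and move $C$ to $X(m')$.
4. Lower $\sigma$, then $\sigma'$, then $v$ to their values in $x(m')$.
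5. Raise the inactive selectors to $-z_{t+1}$, then lower $u_{AB}$ to $\mu z_{t+1}$.

In step 4, lock $AB$ holds because $A=B$. Constraint (F2) holds by the order of the moves and the bound $\varphi(\xi)\ge\xi^2/2$. Constraint (F1) holds for both the old and the new scale. So all the moves are safe.

(2) Lock acc holds, so we may raise $u_{\rm acc}$ to $z_t$.

(3) Let $a$ be the accepting state. Alternately move $A_3$ by at most $\sigma/2$ toward $z_ta/\beta$, and move $B_3$ to match it. These moves are safe. After $O(z_t/\sigma)=O(z_t^{-3})$ of them, lock acc holds, and we finish as in part 2. ∎

### Proof of proposition 4

Call a register *held* at $x\in F$ if it belongs to a lock that holds at $x$. At least two registers are always held, and being held is an open condition. Let $\Phi(x)$ be the largest value of $E$ on a held register.

*Comparison at one time.* Suppose $v\le4z$. If a lock holds, the values of $E$ on its two registers differ by $O(v^2)$. For the locks $AB$, $BC$ and acc, this follows from proposition 2(3), because $\sigma<v^4$ and the zeroth coordinates exceed $v$. For lock $j$, apply the same estimate to $A$ and $T_jC$, whose zeroth coordinates exceed $v/\beta^2$, and use $E(T_jC)=E(C)$. Any two locks share a register. Therefore

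$$|\Phi(x)-E(P)|=O(v^2)\quad\text{for every held register }P.\tag{6}$$

*Comparison across a window.* Suppose $\Phi(x(\tau))<1$, and put $v=v(\tau)$. A held register has zeroth coordinate below $3z$, so $v<3z$ by (F1). Thus (6) applies throughout the window that starts at $\tau$.

Let $P$ and $Q$ be two registers that stay within $v^4$ of their values at $\tau$. By proposition 2(3), $E(P)$ and $E(Q)$ each vary by $O(v^2)$ on the window. The times at which $P$ is held and the times at which $Q$ is held form two relatively open sets that cover the window. Since the window is connected, either one of these sets is the whole window or they intersect.

In the first case, (6) shows that $\Phi$ varies by $O(v^2)$. In the second case, (6) gives $|E(P)-E(Q)|=O(v^2)$ at one time, and hence throughout the window. Again $\Phi$ varies by $O(v^2)$.

*Summation.* Put $\tau_0=0$ and $\tau_{l+1}=\min(D,\tau_l+v(\tau_l)/20)$. The scale has a positive minimum on the path, so this sequence reaches $D$. Initially $\Phi=0$. Suppose that $r$ is the first index with $\Phi(x(\tau_r))=1$. Only the last window can be truncated, so

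$$1\le O\Big(\sum_{l<r}v(\tau_l)^2\Big)\le O(z)\sum_{l<r}v(\tau_l)\le O(z)\,(20D+3z).$$

For small $z$, this forces $D\ge1/(\Gamma_0z)$ for a constant $\Gamma_0$.

Hence if $D<1/(\Gamma_0z)$, then $\Phi(x(D))<1$. At the goal, (F4) makes lock acc hold. So $E(A)<1$ and $A$ shows the accepting state. Proposition 2(1) completes the proof. ∎

### Proof of proposition 5

Adding the inequalities (2) gives $\xi<\ell(x)$, and likewise $\eta<\ell'(x)$. Since $\psi$ is nondecreasing in each argument, (1) holds. So $x\in F$.

Order the coordinates of each chain as $e_1,f_1,e_2,f_2,\dots$, followed by its gate coordinate. Each coordinate has exactly one upper bound in (2), and this bound is nondecreasing in the earlier coordinates.

Given a safe move, define $\pi'$ in this order, setting each coordinate $\delta$ below the minimum of its upper bound over the move. Only one slider moves, so $\sum_j\min(\lambda_jy_j)=\min\ell$. The gate therefore has $\xi=\min\ell-O(\delta)$ and $\eta=\min\ell'-O(\delta)$. By safety and continuity, $\psi(\xi,\eta)>0$ for small $\delta>0$. Then $\pi'$ supports the whole move and has the stated norm.

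Both $\pi$ and $\pi'$ support $x$. By monotonicity, so does their coordinatewise maximum $\bar\pi$. Raise the coordinates from $\pi$ to $\bar\pi$ one at a time, in order. When a coordinate is raised, its upper bound already has its value at $\bar\pi$, and raising the coordinate can only relax the other conditions. So support is maintained. The same procedure leads from $\pi'$ to $\bar\pi$, and we run that one backward. Each change of one coordinate is a straight translation of one object. ∎

### Proof of proposition 6

We describe the bodies in the reference position $q_1=\dots=q_k=0$, which is not itself free.

*Handles.* Object $i$ contains the pyramid

$$S_i=\{(\xi,\eta,h):0\le\xi\le1,\ |\eta|\le\xi,\ 2i\xi\le h\le(2i+1)\xi\},$$

whose apex is its handle. These pyramids meet only at the origin. If $i<j$ and $(\xi,\eta,h)$ lies in both $S_i+q_i$ and $S_j+q_j$, then $\xi\ge\xi_j$ and

$$h_j+(2i+1)(\xi-\xi_j)\le h\le h_i+(2i+1)(\xi-\xi_i).$$

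This contradicts (3). So (3) keeps the pyramids disjoint.

*Jaws.* Each condition gets a pair of parts, called *jaws*, at its own site. Sites are far from each other and from the pyramids. In coordinates centered at the site, the jaws are as follows.

- **(H)** Scale $\nu$ rationally to Euclidean length at least 1, and let $\nu^\perp$ be its rotation by a right angle. Object $i$ gets the box $\{a\nu+b\nu^\perp:0\le a\le1,\ |b|\le1\}\times[0,1]$. The box with $-1\le a\le0$ belongs to object $j$, or is fixed. For small displacements, the boxes are disjoint exactly when (H) holds.
- **(W)** Object $i$ gets $[0,1]^3$, and $[-1,0]^2\times[0,1]$ is fixed. For small displacements, they meet exactly when $\xi_i\le0$ and $\eta_i\le0$.
- **(R)** Object $i$ gets $[0,1]^3$. The other jaw is a tall vertical pillar with cross-section $\xi^2+(\eta+1)^2\le1$. For small displacements, the maximum of $\eta$ on this disc over $\xi\in[\xi_i,\xi_i+1]$ is $-\varphi(\xi_i)$. So the jaws are disjoint exactly when (R) holds.

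All sites of type (R) lie on the same pillar, at different heights. The other sites and the pyramids are far from the pillar. For each object and each of the six coordinate directions, add one more site, with a unit cube on the object placed face to face with a fixed unit cube that blocks that direction.

*Rods.* The complement of the pyramids, jaws and pillar is connected. Join each movable jaw to the base of its object's pyramid by a polygonal arc through this complement, starting at a point that does not touch the opposite jaw. In three dimensions these arcs can be chosen pairwise disjoint. Thicken them to rational polyhedral rods, thin enough to miss all other objects and all obstacles. Each object is now connected. Choose a room that contains everything with a wide margin.

*Choice of $\rho$.* Consider the pairs of parts that belong to different objects, or to an object and an obstacle. The only such pairs at distance zero are opposite jaws and pairs of pyramids. Choose a rational $\rho<1/10$ that is less than a quarter of every other such distance. When all $\|q_i\|\le\rho$, only opposite jaws or pyramids can meet, and the descriptions above apply.

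Finally, remove a slab of thickness $\rho$ from the contact face of each fixed blocking cube. Within the same range, some blocking pair now meets exactly when some $\|q_i\|=\rho$. Both claims follow. ∎

### Proof of theorem 1

*Horizontal start positions.* Place the sliders according to $x(m_0)$, with $\eta=0$. Every constraint (1) holds at $x(m_0)$ with margin $\Omega(z^4)$, and $\psi$ is Lipschitz near the origin. So the construction of $\pi'$ in proposition 5, applied to the trivial move with $\delta=z^5$, supports $x(m_0)$. Use it to place the chains and gates.

*Horizontal motions.* By propositions 3 and 5, each safe move made at stage $t$ can be performed by $O(1)$ straight transfers that maintain all the conditions. The supporting placement is chosen afresh for each move, and $z_{t-1}=\beta^2z_t$. Hence there is a rational constant $R$ such that all horizontal coordinates are at most $Rz_t$ in absolute value throughout stage $t$, including its beginning.

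*Heights.* During stage $t$, keep object $i$ at height $i(4k+3)Rz_t$, which ensures (3). Between stages, lower the objects to their new heights in the order $1,\dots,k$. Consecutive heights always differ by at least $(4k+3)Rz_{t+1}$, so (3) still holds. For small $z$, proposition 6(2) shows that all these arrangements are free.

Let $s_0$ have the horizontal positions above, the heights of stage 0, and the robot at the first handle. Its coordinates are rationals with $O(N)$ bits, computable in polynomial time.

*Parts 1 and 2.* Part 1 follows from proposition 3(3) with $t=0$. For part 2, follow an accepting computation using proposition 3(1), and finish with proposition 3(2). Stage $l$ uses $O(1)$ transits and transfers, each of length $O(z_l)$. There are $t+1$ stages, and $\sum_lz_l=O(z)$.

*Part 3.* Parametrize any plan by the length of the robot's path. By proposition 6(1) and continuity, all $\|q_i\|$ remain below $\rho$ and all the conditions hold. By proposition 5, the sliders trace a path in $F$.

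We check that this path is sequential. In a window of length $v/20$, the reading of the robot, or of any object, changes by at most $\sqrt2\,v/20<0.1v$. So the scale stays in $[0.9v,1.1v]$. By (F1), throughout the window:

- the sliders of $B$ have readings below $-0.9v$;
- the sliders of $A$ have readings in $(0.9v,1.1Kv)$;
- the sliders of $C$ have readings above $1.8Kv$.

These ranges are separated by more than $0.1v$. The robot therefore visits handles of at most one register, and the other two registers do not move.

Take $\Gamma\ge\Gamma_0$. If the plan is shorter than $1/(\Gamma z)$, proposition 4 gives an accepting configuration $m$, reached at some time $t$, with $\operatorname{err}(A,m)<1$ at the end of the plan.

It remains to bound $t$. While the slider of $v$ is carried, $A_0$ is fixed and $A_0/K<v<A_0$. Thus each transfer divides $v$ by at most $K$. At the end,

$$\mathrm e\,z_t>A_0>v\ge K^{-H}\frac z{2\beta^3},$$

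which gives $t=O(H+1)$.

*Collisions of the robot.* Restricting the robot cannot invalidate part 3. For parts 1 and 2, perform each transit at stage $t$ by retreating in the $-\xi$ direction to the plane $\xi=-2Rz_t$, moving within that plane, and approaching the next handle in the $+\xi$ direction.

The plane misses all the pyramids. On the segment to or from handle $i$, the robot has height $h_i$ and $\xi\le\xi_i$, so it touches pyramid $i$ only at the apex. A pyramid $j>i$ lies above height $h_i$. A pyramid $j<i$ has height at most $h_j+(2j+1)|\xi_i-\xi_j|<h_i$ where $\xi\le\xi_i$, by (3). All other parts are at distance $\Omega(1)$ from the origin. These transits are therefore collision-free, and they have length $O(z_t)$. ∎

### Proofs of corollaries 1–3

The set of words accepted by $M$ is recursively enumerable and undecidable. Its complement is therefore not recursively enumerable.

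*Corollary 1.* We have $n=O(N)$. So for small $\gamma$ and large $N$, either choice of $w$ satisfies $w\le z^{-1/4}$. If $M$ accepts $\omega$, the returned cost or estimate is at most $w(\Gamma z+1)\le2z^{-1/4}$. Otherwise it is at least $1/(\Gamma z)$. For large $N$, computing the returned value to within 1 distinguishes these cases, and so decides whether $M$ accepts $\omega$.

*Corollary 2.* Given $\omega$, choose $N$ with $\Gamma z\le1/W$. If $M$ accepts $\omega$, the certifier prints nothing above $1/W$. If it printed a number above $1/W$ for every other $\omega$, the words not accepted would be recursively enumerable. So it fails to do so for some word that is not accepted. For that word, $c^*(s_0)\ge1/(\Gamma z)\ge W$.

*Corollary 3.* Given $\omega$, choose $N$ with $\lceil w\rceil\Gamma z<1/(\Gamma z)$. If $M$ accepts $\omega$, every $w$-optimal plan is shorter than $1/(\Gamma z)$. Suppose that some such plan always had at most $f(n)$ transfers. By theorem 1(3), $M$ would accept $\omega$ only if it did so within $\Gamma(f(n)+1)$ steps. This would make acceptance decidable.

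For the second claim, a cheapest plan in a roadmap can be chosen to repeat no vertex. It then has fewer transfers than the roadmap has vertices. ∎

### Proof of theorem 2

(1) We use two standard facts about a semialgebraic family of subsets of a bounded box.

- The relation "two points lie in the same connected component of a given member" is semialgebraic, and is defined over $\mathbb Q$ if the family is. This follows from Hardt's triviality theorem and quantifier elimination [Basu et al., 2006].
- Two such points can be joined within that member by a path whose length is bounded by a constant depending only on the family [Yomdin and Comte, 2004, chapter 4].

Apply these facts to the free positions of one object, with the other objects' positions as parameters. By the first fact and the decidability of the theory of the reals, we can decide whether a plan with $H$ transfers exists. We can therefore compute the least such number $H^*$. If $H^*=0$, return the empty plan.

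Otherwise, the second fact and the boundedness of the room give an integer $b$, depending only on the domain, with

$$\kappa H^*\le c^*(s_0)\le(\kappa+b)H^*.$$

Enumerate rational plans, computing their costs to increasing precision, until one is found with cost below $(\kappa+b+1)H^*$. It is $w$-optimal for $w=(\kappa+b+1)/\kappa$.

(2) Fix a language in NEXP. From an instance $y$ we can compute, in polynomial time, a word $\omega$ and a polynomially bounded $N$ with the following property. If $y$ is in the language, $M$ accepts $\omega$ in $t$ steps with $t+1\le z^{-1/2}$. Otherwise $M$ does not accept $\omega$. By theorem 1, the two cases give

$$c^*(s_0)\le\Gamma(1+\kappa)z^{-1/2}\qquad\text{and}\qquad c^*(s_0)\ge\frac1{\Gamma z}.$$

Choose $\gamma$ so that $2^{\gamma n}\le z^{-1/4}$. For large $N$, a $2^{\gamma n}$-estimate distinguishes the cases. This proves NEXP-hardness.

The time hierarchy theorem gives a language decidable in time $2^{3|y|}$ but not in time $O(2^{|y|})$. For this language we can take $N=O(|y|)$, so that $n=O(|y|)$. An estimator running in time $2^{o(n)}$ would decide it in time $2^{o(|y|)}$, a contradiction. ∎

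### Proof of theorem 3

A robot with $\theta_i=0$ can change $\eta_i$ by a small amount $\Delta$ as follows. It turns until $\sin\theta_i=\sqrt{|\Delta|}$, drives a signed distance $\operatorname{sign}(\Delta)\sqrt{|\Delta|}$, turns back, and drives straight to restore $\xi_i$. The coordinate $\eta_i$ changes monotonically. The cost and the size of the excursion are both $O(\sqrt{|\Delta|})$.

The same maneuver works relative to any heading. Hence any path in the open free set can be imitated by the robots, and feasibility is decided as in proposition 1.

Start at $x(m_0)$, with $g=0$ and all $\xi_i=\theta_i=0$. Perform each safe move by the maneuver above. Before moving a variable of register $l$, use the same maneuver to set $g=(2l+\tfrac12)v$. All other robots have $\theta_i=0$, and $\sigma>0$, so (4) holds throughout. By proposition 3, the goal is always reachable. If $M$ accepts $\omega$, it is reachable at cost $O(\sum_t\sqrt{z_t})=O(\sqrt z)$.

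Now parametrize any trajectory by its cost, and consider a window with initial scale $v<1$. Both the scale and $g$ change by at most $v/20$. For the second alternative in (4) to hold for two registers $l<l'$ at times in this window, $g$ would have to change by more than

$$0.95(2l+2)v-1.05(2l+1)v\ge0.65v.$$

So the robots of at least two registers have $|\sin\theta_i|<\sigma<(1.05v)^4$ throughout the window. Their variables change by at most $(1.05v)^4v/20<v^4$. The path is therefore sequential.

If $M$ does not accept $\omega$, proposition 4 shows that every trajectory to the goal costs at least $1/(\Gamma_0z)$. For large $N$, a $w$-estimate would distinguish this from $O(\sqrt z)$ and decide whether $M$ accepts $\omega$, which is impossible. ∎
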